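# Slow Monotone Smoothing Can Give Log-Penalized IRLS an Infinite Path and Keep Log-Det IRLS from Converging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteratively reweighted least squares (IRLS) with the penalty $\sum_j\log(\beta_j^2+\delta)$ is commonly run with a decreasing $\delta$. For every non-increasing schedule $\delta_l\to\delta_\star>0$, Masák (2017) proved that the steps tend to zero and all limit points are stationary. For fixed $\delta$ more is true: the path of the iterates has finite length. We find the exact power of $l$ at which this guarantee is lost. The length is finite for all data if $\delta_l-\delta_\star=O(1/l)$. For every $\gamma\in(0,1)$, we construct regression data and a non-increasing schedule with $\delta_l-\delta_\star\sim l^{-\gamma}$ for which the iterates converge along a path of infinite length. For the matrix version of the algorithm, log-det IRLS on an affine space, we construct instances with the same rates whose bounded iterates have a whole arc of limit points. This answers a question of Krämer (2021), and it cannot happen for $\gamma>1$. Both examples use the default initial weights and piecewise constant schedules.

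**Keywords:** IRLS, logarithmic penalty, continuation, Łojasiewicz inequality, counterexample

**JEL code:** C61, C63

## INTRODUCTION

The sparse principal component method of Masák (2017) repeatedly solves least squares problems with a logarithmic penalty. Each is handled by IRLS, and the regularizing parameter $\delta$ is lowered along the way to avoid poor local minima. Proposition 3 of that paper covers any non-increasing schedule with a positive limit. It gives vanishing steps and stationary limit points.

One would expect a stronger statement. The objective is real analytic, so for fixed $\delta$ the Łojasiewicz inequality shows that the step lengths are summable. Lowering $\delta$ only lowers the objective, and the total variation of the schedule is finite. Nevertheless, we show that the stronger statement is false.

We prove three results, all for non-increasing schedules $\delta_l\to\delta_\star>0$.

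First, for every $\gamma\in(0,1)$ there are regression data and a schedule with $\delta_l-\delta_\star\sim l^{-\gamma}$ for which the path of Masák's algorithm has infinite length (Proposition 5).

Second, when the same penalty is applied to the singular values of a matrix constrained to an affine space, such schedules can destroy convergence itself (Proposition 6). Whether this algorithm can have several limit points was left open by Krämer (2021).

Third, the exponent is sharp (Proposition 1). The vector algorithm always converges, and its path has finite length when $\gamma\geq1$. The path of the matrix algorithm has finite length when $\gamma>1$.

Section 1 describes the algorithms and the mechanism behind the examples, a narrow U-shaped valley that moves with $\delta$. Section 2 builds this valley from data. The proofs of Proposition 1 and of the two lemmas are in the Appendix.

## 1 METHODS

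### 1.1 Notation

The Euclidean norm is $\|\cdot\|$. The *length* of a sequence $\mathbf x^{(l)}$ is $\sum_l\|\mathbf x^{(l+1)}-\mathbf x^{(l)}\|$. A *schedule* is a sequence $\delta_0\geq\delta_1\geq\dots$ with limit $\delta_\star>0$. We write $a_l\sim b_l$ if $a_l/b_l\to1$. The *$N$-jet* of a function is its Taylor polynomial of degree $N$ at the origin, with the constant term removed.

### 1.2 Reweighting with a varying regularizing parameter

**Algorithm 1** (Masák, 2017). Given $\mathbf X\in\mathbb R^{n\times p}$, $\mathbf Y\in\mathbb R^n$ and $\lambda>0$, the objective is
$$f(\boldsymbol\beta|\delta)=\|\mathbf Y-\mathbf X\boldsymbol\beta\|^2+\lambda\sum_{j=1}^p\log(\beta_j^2+\delta).$$
Starting from positive weights, by default $w_j^{(0)}=1$, iterate
$$\boldsymbol\beta^{(l+1)}=\arg\min_{\boldsymbol\beta}\ \|\mathbf Y-\mathbf X\boldsymbol\beta\|^2+\lambda\sum_jw_j^{(l)}\beta_j^2,\qquad w_j^{(l+1)}=\frac1{(\beta_j^{(l+1)})^2+\delta_{l+1}}.\tag{1}$$

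**Algorithm 2** (log-det IRLS; Mohan and Fazel, 2012; Krämer, 2021). Given an affine space $\mathcal A$ of real matrices, the objective on $\mathcal A$ is $f(\mathbf B|\delta)=\log\det(\mathbf B\mathbf B^\top+\delta\mathbf I)$. Starting from a positive definite weight, by default $\mathbf W^{(0)}=\mathbf I$, iterate
$$\mathbf B^{(l+1)}=\arg\min_{\mathbf B\in\mathcal A}\operatorname{tr}(\mathbf B^\top\mathbf W^{(l)}\mathbf B),\qquad\mathbf W^{(l+1)}=\big(\mathbf B^{(l+1)}\mathbf B^{(l+1)\top}+\delta_{l+1}\mathbf I\big)^{-1}.\tag{2}$$

We run both algorithms without a stopping rule. By concavity of $\log$ and $\log\det$, the step from the $l$-th iterate $\mathbf x$, $l\geq1$, minimizes a quadratic that majorizes $f=f(\cdot|\delta_l)$ and touches it at $\mathbf x$. The Hessian $\mathbf S$ of this quadratic is positive definite and continuous in $(\mathbf x,\delta_l)$. In affine coordinates the next iterate is $\mathbf x^+=\mathbf x-\mathbf S^{-1}\nabla f(\mathbf x)$, and $f$ decreases by at least $\frac12(\mathbf x^+-\mathbf x)^\top\mathbf S(\mathbf x^+-\mathbf x)$. On compact sets there is therefore a constant $K$ with
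$$f(\mathbf x)-f(\mathbf x^+)\geq K^{-1}\|\mathbf x^+-\mathbf x\|^2,\qquad K^{-1}\|\nabla f(\mathbf x)\|\leq\|\mathbf x^+-\mathbf x\|\leq K\|\nabla f(\mathbf x)\|.\tag{3}$$
Near a compact set of stationary points the steps are short, so (3) survives a smooth change of coordinates there, with a different $K$.

**Proposition 1.** For any data, initial weights and schedule, the following hold.

(a) If $\delta_l-\delta_\star=O(l^{-\gamma})$ with $\gamma>1$, the iterates of Algorithms 1 and 2 have finite length.

(b) The iterates of Algorithm 1 converge. They have finite length if $\delta_l-\delta_\star=O(1/l)$.

The rest of the paper shows that no exponent $\gamma<1$ suffices for finite length.

### 1.3 A moving valley

From now on $\delta=1+\tau$. Consider a valley of the type introduced by Rosenbrock (1960),
$$H(\alpha,z)=z^2+\big(\alpha-8z(1-z)\big)^2.$$
Its only stationary point is $(0,0)$, and $H(0,1)=1$. Every descending path from $(0,1)$ to $(0,0)$ crosses the line $z=\frac12$, where $H\leq1$ forces $\alpha>1$.

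Fix an integer $m\geq20$ and $b\in\{0,1\}$. For $\boldsymbol\xi=(u,v,r)$, put
$$\alpha=\frac u{r^b},\qquad z=\frac{r^2-v}{r^3},\qquad P(\boldsymbol\xi)=\frac{v^{m+1}}{m+1}+v^mr^{12}H(\alpha,z).\tag{4}$$
The factor $r^{12}$ clears the denominators, so $P$ is a polynomial of degree less than $4m$.

For $\tau=s^{2m}$ with $s>0$, the function $P-\tau v$ has a local minimum at $(0,s^2,s)$. If $\tau$ is lowered slightly, $v$ adjusts long before $r$ does. This carries the point from $z=0$ to $z=1$, across the narrow gap between the two arms of the valley. It must then return around the bend, which is a much longer trip.

We say that an algorithm is *of valley type*, with parameters $m,b,K$, if it has the following form in some smooth local coordinates $\mathbf x=(\boldsymbol\xi,\mathbf y)$, where $\mathbf y$ may be absent. Put $d=b|u|+|v|+|r|$. Whenever $|u|\leq40$, $d+\|\mathbf y\|\leq1/K$ and $0\leq\tau\leq1/K$, the step from $\mathbf x$ stays in the coordinate chart and satisfies (3), and
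$$f(\mathbf x|1+\tau)-f(\mathbf 0|1+\tau)=P(\boldsymbol\xi)-\tau v+\|\mathbf y\|^2+E(\mathbf x,\tau),\tag{5}$$
$$|E|+\|\nabla_{\boldsymbol\xi}E\|\leq K\big(d^{4m}+\tau\|\mathbf y\|+\tau^2\big),\qquad\|\nabla_{\mathbf y}E\|\leq K\tau.\tag{6}$$

*Level $k$* refers to the values $s=2/k$ and $\tau=s^{2m}$. At this level, define $\nu=(v-s^2)/s^3$, the box
$$\mathcal B_k=\{\,s/2<r<2s,\ \ |\alpha|<30,\ \ |z|<3,\ \ |\nu|<2,\ \ \|\mathbf y\|<s^m\,\},$$
and the energy
$$\mathcal E(\mathbf x)=f(\mathbf x|1+\tau)-f(\mathbf 0|1+\tau)+\tfrac m{m+1}s^{2m+2}.$$
A point is *settled* at level $k$ if it lies in $\mathcal B_k$ and $\mathcal E<\tau s^{13}$. This is an open condition.

**Lemma 2.** For an algorithm of valley type there is $k_0$, depending only on $m$ and $K$, such that the following hold.

(a) For $k\geq k_0$, settled points exist at level $k$, and a step at level $k$ keeps them settled.

(b) Let $k>k_0$. Start at a point settled at level $k-1$ and take at least $k^{2m+23}$ steps at level $k$. Then all iterates lie in $\mathcal B_k$, one of them has $\alpha>1$, and the last is settled at level $k$.

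Moreover, $\alpha\to0$ uniformly over the settled points as $k\to\infty$.

Given $\gamma\in(0,1)$, we choose $m\geq20$ with $2m/\gamma>2m+24$ and use the schedule
$$\delta_l=1+\Big(\frac2{k(l)}\Big)^{2m},\qquad k(l)=\max\big\{k_0,\lceil2\,l^{\gamma/(2m)}\rceil\big\}.\tag{7}$$
It is non-increasing, and $\delta_l-1\sim l^{-\gamma}$. The number of indices with $k(l)=k>k_0$ has order $k^{2m/\gamma-1}$. We enlarge $k_0$, depending only on $\gamma,m,K$, so that this number is at least $k^{2m+23}$ and $k(2)=k_0$.

**Corollary 3.** Run an algorithm of valley type with the schedule (7). Suppose that its first or second iterate is settled at level $k_0$.

(a) If $b=1$, then $\mathbf x^{(l)}\to\mathbf 0$ and $\sum_l|u^{(l+1)}-u^{(l)}|=\infty$.

(b) If $b=0$, then every point with $u\in[0,1]$, $v=r=0$ and $\mathbf y=\mathbf 0$ is a limit point.

*Proof.* Lemma 2 applies at each level in turn, so $v,r,\mathbf y$ tend to zero. If $b=1$, then at level $k$ we have $u=O(1/k)$, and $u$ falls from above $1/k$ to $o(1/k)$. The harmonic series gives (a). If $b=0$, then at each level $u$ falls from above $1$ to $o(1)$. The steps tend to zero by (3), (5) and (6), which gives (b). ∎

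**Remark 1.** The mechanism also applies to gradient descent with a vanishing ridge penalty. For $\mathbf t\in\mathbb R^3$, take $b=0$ and
$$F(\mathbf t)=P\big(100t_1,\ (1-\|\mathbf t\|^2)/2,\ t_2\big).$$
The three arguments are coordinates near the arc $\|\mathbf t\|=1$, $t_2=0$, $|t_1|\leq\frac12$, $t_3>0$. In them, $F+\frac\tau2\|\mathbf t\|^2$ satisfies (5) with $E=0$. The Hessian of $F$ vanishes on the arc, so unit gradient steps satisfy (3) nearby. Thus
$$\mathbf t^{(l+1)}=\mathbf t^{(l)}-\nabla F(\mathbf t^{(l)})-(\delta_l-1)\,\mathbf t^{(l)}$$
is bounded and non-convergent for an open set of starting points, although $F$ is a polynomial.

### 1.4 Prescribing Taylor polynomials

To obtain (5), we add observations until the objective has the required jets. Contributions can only be added, each with coefficient one. The next lemma shows that this is enough.

**Lemma 4.** Let $\Theta$ be a connected open subset of a Euclidean space, $\mathcal V$ a finite-dimensional real vector space, and $\Psi:\Theta\to\mathcal V$ a smooth map. Suppose that no nonzero linear functional is non-negative on all of $\Psi(\Theta)$. Then every element of $\mathcal V$ can be written as $\sum_{i=1}^M\Psi(\theta_i)$ for some $M$, in such a way that the derivative of this sum with respect to $(\theta_1,\dots,\theta_M)$ is surjective.

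### 1.5 Connections to previous work

For a fixed analytic objective, bounded sequences satisfying (3) have finite length. The argument is due to Łojasiewicz (1965) and was adapted to algorithms by Absil et al. (2005) and Attouch et al. (2013). Huang and Takáč (2001) and Chill and Jendoubi (2003) extended it to continuous-time systems with a forcing term that decays fast enough, for example as $t^{-\gamma}$ with $\gamma>1$. Proposition 1(a) is a discrete result of this known kind, included for completeness. A forcing term with freely chosen direction easily prevents convergence if it decays more slowly. In our setting the only freedom is a single monotone scalar.

The non-convergent examples of Absil et al. (2005) and Bolte and Pauwels (2022) use fixed objectives that are not analytic. Ours are jointly analytic in the variable and the parameter.

For IRLS, Straszak and Vishnoi (2016) and Aravkin et al. (2019) give examples in which the $\ell_1$ minimizer is missed. Mohan and Fazel (2012) and Krämer (2021) prove stationarity of limit points for the matrix algorithm. Krämer (2021, Section 3.5) gives a divergent example with $\delta_\star=0$ and leaves open whether several accumulation points can occur in the setting of his convergence theorem. We know of no earlier example of infinite length or non-convergence for either algorithm with $\delta_\star>0$.

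In checking the hypothesis of Lemma 4, we use the fact that Taylor coefficients of ridge functions span all polynomials. This device comes from approximation theory (see Pinkus, 1999).

## 2 EXAMPLES

Throughout this section, $m$ is chosen from $\gamma$ as in (7), and $N=4m$.

### 2.1 Penalized least squares: a path of infinite length

**Proposition 5.** For every $\gamma\in(0,1)$ there are an invertible square matrix $\mathbf X$, a vector $\mathbf Y$ and a schedule with $\delta_l-1\sim l^{-\gamma}$ such that Algorithm 1, with $\lambda=1$ and the default initial weights, satisfies
$$\sum_l\big|\beta_1^{(l+1)}-\beta_1^{(l)}\big|=\infty.$$

*Proof.* We take $b=1$.

*Step 1: the data.* Let $\boldsymbol\beta=(\boldsymbol\xi,\boldsymbol\zeta)\in\mathbb R^3\times\mathbb R^M$. For parameters $\theta_i=(\mathbf a_i,c_i)\in\mathbb R^3\times\mathbb R$, define the data by
$$\|\mathbf Y-\mathbf X\boldsymbol\beta\|^2=\|\boldsymbol\xi\|^2+\sum_{i=1}^M(\zeta_i-\mathbf a_i^\top\boldsymbol\xi-c_i)^2.$$
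The matrix $\mathbf X$ is triangular with unit diagonal.

The function $\zeta\mapsto(\zeta-t)^2+\log(1+\zeta^2)$ has second derivative at least $7/4$. Its minimizer $\pi(t)$ is the inverse function of $\zeta\mapsto\zeta+\zeta/(1+\zeta^2)$. Let $\varphi_0(t)$ be the minimum value, and let $\varphi_1(t)=1/(1+\pi(t)^2)$. Both functions are analytic and even. The first is unbounded and grows logarithmically, while the second is bounded and non-constant.

We have $\varphi_0'=2\pi/(1+\pi^2)$, and $\pi'$ is a rational function of $\pi$ that tends to $1$ at infinity. Hence all derivatives of positive order of $\varphi_0$ and $\varphi_1$ are rational functions of $\pi$ that vanish at infinity.

Let $F_0(\boldsymbol\xi)$ be the minimum of $f(\cdot|1)$ over $\boldsymbol\zeta$, and let $F_1(\boldsymbol\xi)$ be the value of $\partial_\delta f(\cdot|1)$ at the minimizer. Then
$$F_0=\sum_{j=1}^3\big[\xi_j^2+\log(1+\xi_j^2)\big]+\sum_i\varphi_0(c_i+\mathbf a_i^\top\boldsymbol\xi),\qquad F_1=\sum_{j=1}^3\frac1{1+\xi_j^2}+\sum_i\varphi_1(c_i+\mathbf a_i^\top\boldsymbol\xi).$$

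*Step 2: the jets.* Let $\mathcal V$ be the space of pairs of $N$-jets in $\boldsymbol\xi$. Let $\Psi(\mathbf a,c)$ be the pair of jets of $\varphi_0(c+\mathbf a^\top\boldsymbol\xi)$ and $\varphi_1(c+\mathbf a^\top\boldsymbol\xi)$. For a linear functional $\Lambda$ on $\mathcal V$,
$$\Lambda\Psi(\mathbf a,c)=\sum_{j=1}^N\big[A_j(\mathbf a)\varphi_0^{(j)}(c)+B_j(\mathbf a)\varphi_1^{(j)}(c)\big],\tag{8}$$
where $A_j=\Lambda((\mathbf a^\top\boldsymbol\xi)^j/j!,0)$ and $B_j=\Lambda(0,(\mathbf a^\top\boldsymbol\xi)^j/j!)$.

Suppose that (8) is non-negative everywhere. Its integral over $c\in[-T,T]$ tends to zero as $T\to\infty$, by evenness for $j=1$ and by decay of the derivatives for $j\geq2$. Thus (8) vanishes identically. By homogeneity in $\mathbf a$, so does each summand.

It follows that $A_j(\mathbf a)\varphi_0+B_j(\mathbf a)\varphi_1$ is a polynomial in $c$. Its growth is at most logarithmic, so it is constant, which forces $A_j(\mathbf a)=B_j(\mathbf a)=0$. Powers of linear forms span the homogeneous polynomials of each degree, so $\Lambda=0$.

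Lemma 4 now gives $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$ for which the jets of $(F_0,F_1)$ equal $(P,-v)$ and have surjective derivative in $\boldsymbol\theta$.

*Step 3: one more variable.* The following addition will let us position the first iterate. Add a penalized variable $\zeta_0$ and an observation with residual
$$\eta=\zeta_0-\mathbf g^\top\boldsymbol\beta-\varepsilon^{-1}.$$
The design remains triangular with unit diagonal. In the affine coordinates $(\boldsymbol\beta,\eta)$, the objective gains, up to a constant,
$$\eta^2+\log\big((1+\varepsilon\eta+\varepsilon\mathbf g^\top\boldsymbol\beta)^2+\varepsilon^2\delta\big).$$
This term is analytic in $(\varepsilon,\mathbf g)$ near $(0,\mathbf 0)$, and at that point it equals $\eta^2$. The matrix $\mathbf S$ also extends continuously to that point and remains positive definite. We call the problem with $(\varepsilon,\mathbf g)=(0,\mathbf 0)$ the *limit problem*.

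Define $F_0,F_1$ as before, now minimizing locally over $(\boldsymbol\zeta,\eta)$. They depend smoothly on all parameters, and in the limit problem they are unchanged. By the implicit function theorem, a smooth adjustment $\boldsymbol\theta(\varepsilon,\mathbf g)$ keeps their jets equal to $(P,-v)$.

We use the Morse lemma with parameters (Hörmander, 1985, Appendix C.6). It states that, near a non-degenerate minimum, a smooth function equals its minimum value plus $\|\mathbf y\|^2$ in suitable coordinates $\mathbf y$, which depend smoothly on any parameters. It gives coordinates $(\boldsymbol\xi,\mathbf y)$ with $f(\cdot|1)=F_0(\boldsymbol\xi)+\|\mathbf y\|^2$. By Taylor's formula,
$$f(\cdot|1+\tau)=F_0(\boldsymbol\xi)+\tau F_1(\boldsymbol\xi)+\|\mathbf y\|^2+\tau\,\mathbf y^\top\mathbf R_1+\tau^2R_2$$
with smooth $\mathbf R_1$ and $R_2$. This yields (5) and (6). Hence the algorithm is of valley type, with one $K$ for all small $(\varepsilon,\mathbf g)$. Fix the corresponding $k_0$ and the schedule (7).

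*Step 4: the default start.* By Lemma 2(a), the limit problem has a point $(\bar{\boldsymbol\beta},0)$ settled at level $k_0$. Indeed, its proof provides a settled point with $\mathbf y=\mathbf 0$, and then $\eta=0$. Let $-\mathbf h$ be the gradient of $\|\mathbf Y-\mathbf X\boldsymbol\beta\|^2+\|\boldsymbol\beta\|^2$ at $\bar{\boldsymbol\beta}$, for the data of Step 2. Put $\mathbf g=\varepsilon\mathbf h$ and let $\varepsilon\to0$.

In the first iteration all weights equal $1$. The optimal $\zeta_0$ is $\frac12(\varepsilon^{-1}+\varepsilon\mathbf h^\top\boldsymbol\beta)$. Eliminating it adds, up to a constant, $\mathbf h^\top\boldsymbol\beta+\frac12\varepsilon^2(\mathbf h^\top\boldsymbol\beta)^2$ to the ridge objective. Therefore $\boldsymbol\beta^{(1)}\to\bar{\boldsymbol\beta}$, and the next weight of $\zeta_0$ is $w_0^{(1)}=O(\varepsilon^2)$.

As a quadratic in $(\boldsymbol\beta,\eta)$, the term $w_0^{(1)}\zeta_0^2$ has non-constant coefficients $O(\varepsilon)$. So the second iterate tends to the successor of $(\bar{\boldsymbol\beta},0)$ in the limit problem, which is settled by Lemma 2(a). Being settled is open jointly in the point and the parameters. For small $\varepsilon>0$ the second iterate is therefore settled, and Corollary 3(a) applies with $u=\beta_1$. ∎

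### 2.2 Log-det minimization: an arc of limit points

A non-convergent example needs a curve of stationary points. The vector objective never has one, as the proof of Proposition 1(b) shows. The matrix objective can.

**Proposition 6.** For every $\gamma\in(0,1)$ there are a three-dimensional affine space $\mathcal A$ of symmetric matrices and a schedule with $\delta_l-1\sim l^{-\gamma}$ such that the iterates of Algorithm 2, started from $\mathbf W^{(0)}=\mathbf I$, are bounded and do not converge. Their limit points include an arc.

*Proof.* We take $b=0$.

*Step 1: the matrices.* For $\mathbf t\in\mathbb R^3$, set
$$u=100t_1,\qquad v=t_3,\qquad r=t_1^2+t_2^2-1,\qquad\boldsymbol\omega(\mathbf t)=(r,\,v,\,vt_1,\,vt_2,\,v^2).$$
The functions $(u,v,r)$ are coordinates near the arc $v=r=0$, $|t_1|\leq\frac12$, $t_2>0$. There $\|\boldsymbol\omega\|=O(d)$. Since $P$ is quadratic in $u$ and divisible by $v^m$, it can be written as a polynomial in $\boldsymbol\omega$ of degree at most $N$ without constant term. Fix such a representation. When taking jets, we treat the five entries of $\boldsymbol\omega$ as independent variables.

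Call $(\mathbf a,\kappa)\in\mathbb R^5\times\mathbb R$ *admissible* if the quadratic $q(\mathbf t)=\kappa+\mathbf a^\top\boldsymbol\omega(\mathbf t)$ has a positive definite matrix $\mathbf Q$ as a form in $(1,\mathbf t)$. The admissible set is open and convex. It is non-empty because $1+\|\mathbf t\|^2=2+r+v^2$. Evaluating $q$ on the arc shows that $\kappa>0$.

For admissible $(\mathbf a,\kappa)$ and $c\in\mathbb R$, put
$$\boldsymbol\ell(\mathbf t)=\mathbf Q^{1/2}\begin{pmatrix}1\\ \mathbf t\end{pmatrix},\qquad\mathbf C(\mathbf t)=\begin{pmatrix}c&\boldsymbol\ell(\mathbf t)^\top\\ \boldsymbol\ell(\mathbf t)&c\,\mathbf I_4\end{pmatrix}.$$
The map $\mathbf C$ is affine and injective, and its eigenvalues are $c\pm\sqrt q$ and $c,c,c$. We let
$$\mathcal A=\{\operatorname{diag}(\mathbf C_1(\mathbf t),\dots,\mathbf C_M(\mathbf t)):\mathbf t\in\mathbb R^3\}$$
for blocks of this form. Apart from a term independent of $\mathbf t$, each block contributes
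$$\sum_\pm\log\Big(\big(c\pm\sqrt{\kappa+\mathbf a^\top\boldsymbol\omega}\,\big)^2+\delta\Big)\tag{9}$$
to the objective.

*Step 2: the jets.* Let $\Psi(\mathbf a,\kappa,c)$ be the pair of $N$-jets in $\boldsymbol\omega$ of (9) and of its $\delta$-derivative, both at $\delta=1$. Write
$$\psi_0(x)=\log(1+x^2),\qquad\psi_1(x)=\frac1{1+x^2},\qquad\sigma=\sqrt\kappa,\qquad h=\sqrt{\kappa+\mathbf a^\top\boldsymbol\omega}-\sigma.$$
For a linear functional $\Lambda$,
$$\Lambda\Psi=\sum_{j=1}^N\sum_\pm(\pm1)^j\big[A_j\psi_0^{(j)}(c\pm\sigma)+B_j\psi_1^{(j)}(c\pm\sigma)\big].\tag{10}$$
Here $A_j$ and $B_j$ are the values of $\Lambda$ on the jets of $(h^j/j!,0)$ and $(0,h^j/j!)$. They are real and do not depend on $c$.

Suppose that $\Lambda\Psi\geq0$ everywhere. The integral of (10) over $c\in[-T,T]$ again tends to zero, so this rational function of $c$ vanishes identically. Only the terms with the plus sign can have a pole at $c=\mathrm i-\sigma$. At $x=\mathrm i$, the principal parts of $\psi_0^{(j)}$ and $\psi_1^{(j)}$ are
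$$\frac{(-1)^{j-1}(j-1)!}{(x-\mathrm i)^j}\qquad\text{and}\qquad\frac{(-1)^jj!}{2\mathrm i\,(x-\mathrm i)^{j+1}}.$$
The first coefficient is real and the second is imaginary. Hence all $A_j$ and $B_j$ vanish.

Since $\mathbf a^\top\boldsymbol\omega=2\sigma h+h^2$, the functional $\Lambda$ annihilates $(\mathbf a^\top\boldsymbol\omega)^j$, $1\leq j\leq N$, in either component. This holds for an open set of $\mathbf a$, so $\Lambda=0$.

By Lemma 4, we can choose blocks whose jets sum to $(P,-v)$, with surjective derivative in the block parameters. The Taylor remainders in $\boldsymbol\omega$ and their gradients are $O(d^N)$, uniformly along the arc. The remainder in $\tau$ and its gradient are $O(\tau^2)$. Thus the algorithm is of valley type, with $\mathbf y$ absent.

The constant $K$ depends only on bounds for the eigenvalues of $\mathbf S$ near the arc and for finitely many derivatives of the objective in $(\boldsymbol\omega,\tau)$ near the origin. Fix a $K$ that is also valid under all sufficiently small perturbations of these quantities that preserve the jets. Then fix $k_0$, the schedule (7), and a point $\bar{\mathbf t}$ settled at level $k_0$. Note that $\bar t_3>0$.

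*Step 3: the default start.* The quadratic
$$\bar q(\mathbf t)=1+(t_3-\bar t_3)^2+\sum_{j=1}^2\big(t_j-t_3\bar t_j/\bar t_3\big)^2$$
is admissible and has its minimum at $\bar{\mathbf t}$. Append a block with $q=\mu\bar q$ and diagonal entry $c$. Every block has squared Frobenius norm $2q$ plus a constant, so the first iterate minimizes $\sum_iq_i+\mu\bar q$. Fix $\mu$ so large that this minimizer is settled for the problem of Step 2.

Now let $c\to\infty$. The new block contributes $O(c^{-2})$ to $\mathbf S$. Its contribution (9) to the objective equals $4\log c$ plus
$$\log\Big[\big(1+(q+\delta)/c^2\big)^2-4q/c^2\Big],$$
which tends to zero locally with all derivatives. By surjectivity, a change of the other blocks that tends to zero restores the jets exactly. For large $c$, the algorithm is therefore of valley type with the same $K$, and its first iterate is settled. Corollary 3(b) gives an arc of limit points. The iterates stay in the boxes $\mathcal B_k$, so they are bounded. ∎

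## DISCUSSION AND CONCLUSION

Proposition 3 of Masák (2017) can be strengthened to convergence of the whole sequence, but not to finite length. Among the conditions $\delta_l-\delta_\star=O(l^{-\gamma})$, exactly those with $\gamma\geq1$ guarantee finite length for all data. For the log-det algorithm, convergence itself is guaranteed when $\gamma>1$ and can fail when $\gamma<1$. We have not settled $\gamma=1$ for that algorithm.

The default schedule of Masák (2017) is eventually constant, so Proposition 1 covers it. The examples concern slow continuation. Their data are specially constructed, their dimension depends on $\gamma$, and Lemma 4 gives no useful bound on it. The schedules are asymptotic to power laws, but their small jumps are essential to the proof, and we make no claim about exact power laws. Our results also concern only the inner solver of the sparse principal component method, and not its outer alternation.

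## APPENDIX

### Proof of Lemma 2

All asymptotic statements refer to $k\to\infty$ and are uniform for given $m$ and $K$.

*Estimates in the box.* In $\mathcal B_k$ we have $v=s^2(1+O(s))$ and $r^2=v+zr^3$, so $r=s(1+O(s))$. By (6), $|E|+\|\nabla_{\boldsymbol\xi}E\|=O(\tau s^m)$. Put $V(v)=\int_{s^2}^v(x^m-\tau)\,dx$. Then
$$\mathcal E=V+\|\mathbf y\|^2+\tau s^{12}H\cdot(1+O(s))+O(\tau s^m),\qquad V=\tfrac m2\tau s^4\nu^2(1+O(s)).\tag{11}$$
Differentiating (5), with $\partial_rz=2r^{-2}-3z/r$ and $\partial_vz=-r^{-3}$, gives
$$\begin{aligned}\partial_uf&=\tau s^{12-b}\big(H_\alpha+O(s)\big),&\partial_vf&=m\tau s\nu(1+O(s))+O(\tau s^9),\\ \partial_rf&=\tau s^{10}\big(2H_z+O(s)\big),&\nabla_{\mathbf y}f&=2\mathbf y+O(\tau).\end{aligned}\tag{12}$$
By (3), a step from $\mathcal B_k$ has length $O(s^m)$. It changes $\alpha,z,\nu$ and $r/s$ by $o(1)$ and leaves $\|\mathbf y\|=O(s^m)$. Hence these estimates also hold at the end of the step. This allows us to check membership in $\mathcal B_k$ by induction.

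*Part (a).* The point with $\boldsymbol\xi=(0,s^2,s)$ and $\mathbf y=\mathbf 0$ is settled by (11). Wherever (11) holds, $\mathcal E<\tau s^{13}$ implies
$$\alpha,z,\nu=o(1),\qquad\|\mathbf y\|^2=O(\tau s^{13}).\tag{13}$$
A step does not increase $\mathcal E$, so it keeps a settled point settled. This proves (a) and the last assertion of the lemma.

*Part (b), starting point.* We have $(2/(k-1))^2=s^2+s^3(1+o(1))$. By (13) at level $k-1$, the starting point satisfies, at level $k$,
$$\nu=1+o(1),\qquad\alpha,z=o(1),\qquad r^2=s^2+s^3(1+o(1)),\qquad\|\mathbf y\|^2=O(\tau s^{13}).$$
It lies in $\mathcal B_k$, and its energy is $\mathcal E_0=\frac m2\tau s^4(1+o(1))$.

*First phase.* This phase lasts until the first iterate with $\|\nabla f\|\leq\tau s^6$.

At a point of $\mathcal B_k$ with $\mathcal E>\tau s^{11}$, (11) shows that $V\geq\mathcal E/4$ or $\|\mathbf y\|^2\geq\mathcal E/4$. Using $\partial_vf$ in the first case and $\nabla_{\mathbf y}f$ in the second, (12) gives $\|\nabla f\|\geq c\sqrt{\tau\mathcal E}/s$ for a constant $c>0$. So every step of this phase taken from $\mathcal B_k$ has $\|\nabla f\|\geq G(\mathcal E)$, where
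$$G(e)=\begin{cases}\tau s^6,&e\leq\tau s^{11},\\ c\sqrt{\tau e}/s,&e>\tau s^{11}.\end{cases}$$
The function $G$ is non-decreasing for large $k$. By (3),
$$\|\mathbf x^+-\mathbf x\|\leq K^2\,\frac{\mathcal E(\mathbf x)-\mathcal E(\mathbf x^+)}{G(\mathcal E(\mathbf x))}\leq K^2\int_{\mathcal E(\mathbf x^+)}^{\mathcal E(\mathbf x)}\frac{de}{G(e)}.$$
By (11), $\mathcal E\geq-\tau s^{11}$. The distance travelled in this phase, up to and including a possible first exit from the box, is therefore at most
$$K^2\int_{-\tau s^{11}}^{\mathcal E_0}\frac{de}{G(e)}=O(s^3).$$
Consequently $\alpha=o(1)$ and $r^2=s^2+s^3(1+o(1))$ continue to hold, so that
$$z=1-\nu+o(1).$$
Also, $\mathcal E\leq\mathcal E_0$ gives $|\nu|\leq1+o(1)$ and $\|\mathbf y\|=O(s^{m+2})$. Thus no exit occurs.

At the iterate that ends the phase, (12) gives $\nu=O(s^5)$ and $\|\mathbf y\|=O(\tau)$. Hence $(\alpha,z)=(0,1)+o(1)$ and $\mathcal E=\tau s^{12}(1+o(1))$.

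*Second phase.* The energy does not increase. By (11) and induction, all later iterates satisfy
$$H\leq1+o(1),\qquad\nu=O(s^4),\qquad\|\mathbf y\|=O(s^{m+6}).\tag{14}$$
The inequality $H\leq2$ implies $|z|\leq\sqrt2$ and $|\alpha|<29$, so these iterates also lie in $\mathcal B_k$.

*Duration.* In either phase, a step with $\|\nabla f\|>\tau s^{13}$ lowers the energy by at least $K^{-3}\tau^2s^{26}$. There are only $O(s^{-22}/\tau)=O(k^{2m+22})$ such steps. Within $k^{2m+23}$ steps we therefore reach an iterate with $\|\nabla f\|\leq\tau s^{13}$. In particular, the first phase has ended by then.

At this iterate, (12) gives $H_\alpha,H_z=O(s)$, $\nu=O(s^8)$ and $\|\mathbf y\|=O(\tau)$. Since
$$H_\alpha=2\big(\alpha-8z(1-z)\big),\qquad H_z=2z-8(1-2z)H_\alpha,$$
we get $H=O(s^2)$ and $\mathcal E=O(\tau s^{14})$. The iterate is settled, and by (a) so are all later ones.

*The detour.* During the second phase, $z$ passes from $1+o(1)$ to $o(1)$ in increments $o(1)$. Some iterate has $z=\frac12+o(1)$, and there (14) gives $\alpha\geq2-\sqrt3/2-o(1)>1$. ∎

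### Proof of Lemma 4

Let $\mathcal S$ be the set of finite sums of values of $\Psi$, including the empty sum.

A functional that annihilates all first partial derivatives of $\Psi$ is constant on $\Psi(\Theta)$. It or its negative is then non-negative there, so it is zero. Hence these derivatives span $\mathcal V$, and some finite sum, with value $\mathbf z_0$, has surjective derivative. It follows that $\mathcal S$ contains a ball of some radius $\rho$ around $\mathbf z_0$. By addition, it contains the ball of radius $j\rho$ around $j\mathbf z_0$ for every integer $j\geq1$.

The convex cone generated by $\Psi(\Theta)$ lies in no closed half-space, so it equals $\mathcal V$. By expressing the vectors of a basis and their negatives, we find finitely many values of $\Psi$ that already generate this cone. Rounding coefficients down shows that every point of $\mathcal V$ lies within a fixed distance $C$ of $\mathcal S$.

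Given $\mathbf z\in\mathcal V$, choose $j$ with $j\rho>C$, and choose $\mathbf z'\in\mathcal S$ within distance $C$ of $\mathbf z-j\mathbf z_0$. Then $\mathbf z-\mathbf z'\in\mathcal S$, so $\mathbf z\in\mathcal S$. Thus $\mathcal S=\mathcal V$. Writing $\mathbf z=\mathbf z_0+(\mathbf z-\mathbf z_0)$ gives a representation with surjective derivative. ∎

### Proof of Proposition 1

We use two inequalities of Łojasiewicz (1965) for a real analytic function $F$. Near a stationary point $\mathbf x^\star$, we have $|F-F(\mathbf x^\star)|\leq C\|\nabla F\|^{1+\kappa}$ for some $\kappa>0$. If the stationary point is isolated, then also $\|\mathbf x-\mathbf x^\star\|\leq C\|\nabla F(\mathbf x)\|^{2\kappa'}$ nearby, for some $\kappa'>0$.

For either algorithm, write
$$F=f(\cdot|\delta_\star),\qquad\tau_l=\delta_l-\delta_\star,\qquad\Delta_l=\|\mathbf x^{(l+1)}-\mathbf x^{(l)}\|,\qquad T_l=\sum_{i\geq l}\Delta_i^2.$$
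As in Masák (2017), the values $f(\mathbf x^{(l)}|\delta_l)$ decrease to a limit $f^\star$, and the iterates are bounded because $F$ is coercive. By (3),
$$T_l\leq K\big(f(\mathbf x^{(l)}|\delta_l)-f^\star\big),\qquad\|\nabla F(\mathbf x^{(l)})\|\leq C(\Delta_l+\tau_l).$$
So $\Delta_l\to0$, and the compact set of limit points consists of stationary points with $F=f^\star$. Covering it by finitely many neighborhoods gives, for some $\kappa>0$ and all large $l$,
$$|F(\mathbf x^{(l)})-f^\star|\leq C(\Delta_l+\tau_l)^{1+\kappa},\qquad T_l\leq C\big(\Delta_l^{1+\kappa}+\tau_l\big).\tag{15}$$

*A recursion.* We claim that, for $\gamma\geq1$,
$$T_l=O\big(\Delta_l^{1+\kappa}+l^{-\gamma}\big)\quad\Longrightarrow\quad T_l=O\big(l^{-\min(\gamma,1+\kappa)}\big).\tag{16}$$
Choose $i\in[l,2l)$ with $\Delta_i^2\leq T_l/l$. Then
$$T_{2l}\leq T_i\leq C\big((T_l/l)^{(1+\kappa)/2}+l^{-\gamma}\big).$$
A bound $T_l=O(l^{-a})$ therefore improves to the exponent $\min\{\gamma,(1+a)(1+\kappa)/2\}$. For $0\leq a\leq1$, the second entry is at least $a+\kappa/2$. Starting from $a=0$, we reach $a=1$ after finitely many rounds, and one more round proves (16).

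If the exponent in (16) exceeds one, the length is finite, because $\sum_{l\leq i<2l}\Delta_i\leq\sqrt{l\,T_l}$ is summable over $l=1,2,4,\dots$ Together with (15), this proves (a).

*Convergence in (b).* Put $\mathbf e=\mathbf Y-\mathbf X\boldsymbol\beta$ and $\mathbf t=\mathbf X^\top\mathbf e$. The stationary points of $F$ lie in the complex algebraic set
$$Z=\{\boldsymbol\beta\in\mathbb C^p:(\beta_j^2+\delta_\star)t_j=\lambda\beta_j\text{ for all }j\}.$$
On $Z$, the inequality $|\beta_j|^2\geq2\delta_\star$ implies $|t_j\beta_j|\leq2\lambda$. Since $\mathbf X$ is real,
$$\|\mathbf e\|^2=\bar{\mathbf e}^\top\mathbf Y-\bar{\mathbf t}^\top\boldsymbol\beta\leq\|\mathbf e\|\|\mathbf Y\|+2\lambda p+\sqrt{2\delta_\star}\,\|\mathbf X^\top\mathbf e\|_1,$$
where the bar denotes complex conjugation. Thus $\mathbf e$, and with it $\mathbf t$, is bounded on $Z$.

By Chevalley's theorem, the image of a complex algebraic set under a polynomial function is finite or cofinite in $\mathbb C$. Each $t_j$ therefore takes finitely many values on $Z$. Each value allows at most two choices of $\beta_j$, so $Z$ is finite. A bounded sequence with vanishing steps and finitely many limit points converges. Call its limit $\boldsymbol\beta^\star$.

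*Length in (b).* Suppose that $\tau_l=O(1/l)$. By (15) and (16), $T_l=O(1/l)$, so $\Delta_l=O(l^{-1/2})$. The stationary point $\boldsymbol\beta^\star$ is isolated, and hence $\|\boldsymbol\beta^{(l)}-\boldsymbol\beta^\star\|=O(l^{-\kappa'})$.

Put $D_l=f(\boldsymbol\beta^{(l)}|\delta_l)-f(\boldsymbol\beta^\star|\delta_l)$, which tends to zero. The mixed derivative $\partial_\delta\nabla f$ is bounded for $\delta\geq\delta_\star$. Together with (3), this gives
$$K^{-1}\Delta_i^2\leq D_i-D_{i+1}+C(\delta_i-\delta_{i+1})\,i^{-\kappa'},\qquad D_l\leq|F(\boldsymbol\beta^{(l)})-f^\star|+C\tau_l\,l^{-\kappa'}.$$
Summing the first inequality over $i\geq l$ and using (15), we obtain
$$T_l=O\big(\Delta_l^{1+\kappa}+l^{-1-\min(\kappa,\kappa')}\big).$$
Now (16) applies with an exponent greater than one, so the length is finite. ∎
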